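# Anytime Reachability in Uncountable Markov Decision Processes without Absorption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study certified approximation of maximal reachability probabilities in Markov decision processes (MDP) with uncountable state and action spaces. The anytime algorithm of Grover, Křetínský, Meggendorfer and Weininger needs Lipschitz continuous values with known constants. It also needs *Absorption*: every strategy almost surely enters the target or a known sink. We replace Absorption by a condition that is necessary and sufficient in their black-box setting.

We give two algorithms. The first uses only their oracles. Under fair sampling, its bounds converge to the least and the greatest value that a Lipschitz solution of the Bellman equations takes at the initial state. No black-box procedure can guarantee a smaller interval, even if it is randomised and only has to be correct on absorbing MDP. The second algorithm also uses outer approximations of the transition supports and treats end components automatically. It converges to the true value whenever the maximal end components are stable. This confirms their conjecture that Absorption can be weakened by such a procedure.

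## 1 Introduction

MDP with continuous states and actions model controlled physical systems under uncertainty. Verifying them calls for bounds on the optimal probability of ever reaching a target. An *anytime* algorithm produces correct lower and upper bounds whose distance tends to zero.

Grover, Křetínský, Meggendorfer and Weininger [1, Thm. 5] obtained such an algorithm without fixing a representation of the system. Besides computability assumptions, they require Lipschitz continuous values, a sampler that approximates transitions in total variation, and Absorption. The last assumption fails as soon as the controller can wait in a non-terminal state, so it excludes even many finite MDP. Their declared aim was to approach the boundary of what can be analysed with guarantees. They also conjectured that Absorption can be weakened by an automatic treatment of problematic regions, similar to collapsing end components [1, Sec. 6].

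We locate this boundary and give such a treatment. The method of [1] improves one lower and one upper bound. We instead keep all finite-precision guesses of the value function and discard those that the observations refute. Every guess that is never refuted turns out to be the true value function of an absorbing MDP arbitrarily close to the given one. Hence no correct procedure can discard it.

**Our Contribution.**

- **Section 3:** An algorithm whose limit interval we determine exactly, with no absorption assumption (Theorem 2), and a matching impossibility result (Theorem 3). The algorithm terminates under the hypotheses of [1, Thm. 5]. Under Absorption it also terminates when the sampling assumption is replaced by plain random simulation (Theorem 5).
- **Section 4:** An extension that uses support information to handle end components, including uncountable ones (Theorem 8).
- **Section 5:** Examples separating these results from [1] and from each other.

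**Related work.** For finite MDP, upper bounds converge once end components are collapsed [2, 3] or deflated to their best exit [4]. Phalakarn et al. [5] use widest paths instead, and Section 4 transfers their bound to uncountable spaces. Approximation schemes also exist for decisive countable MDP [6] and posterior-deterministic POMDP [7].

On general spaces, Tkachev and Abate [8] and Tkachev et al. [9] relate uniqueness of Bellman solutions to absorbing sets and derive error bounds under regularity assumptions on the kernel. Our criterion concerns Lipschitz solutions only, needs no continuity of the kernel, and can hold in the presence of end components. The recent complete abstraction schemes of Gracia and Lahijanian [10, 11] concern finite horizons.

Optimising over all Lipschitz functions consistent with observed Bellman constraints was proposed by Tang et al. [12] for discounted policy evaluation. They use one-sided constraints, whereas we need both sides (Example 9).

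We borrow several other tools:

- Lipschitz envelopes, from [1, 12].
- The study of states with maximal difference between two bounds, from [1, 2, 4].
- Rare transitions as an obstacle to certification, familiar from finite MDP [13].
- The compactness argument, standard in computable analysis, by which a unique solution can be computed.

## 2 Preliminaries

An MDP $\mathcal M=(S,Act,Av,\Delta)$ has compact metric spaces of states and actions, and non-empty sets $Av(s)$ of available actions. Let $X=\{(s,a)\mid a\in Av(s)\}$ be the set of *pairs*, and let $\mathrm{st}(s,a)=s$. The metric on $S$ is $d_S$. The metric $d_\times$ on $X$ induces the product topology. The Borel kernel $\Delta$ assigns to each pair $x$ a probability measure $\Delta(x)$ on $S$, and $\Delta(x)\langle g\rangle$ denotes the integral of $g$.

We fix an initial state $s_0$ and a non-empty Borel target $T$. As in the proofs of [1], $X$ is compact. We also assume that $T$ is never left, a convention implicit in the update that [1] applies to target states.

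Strategies are universally measurable. The value $V(s)$ is the supremum, over strategies, of the probability of reaching $T$ from $s$. Put $Q(x)=\Delta(x)\langle V\rangle$. We are given a Borel *sink* $R$, possibly empty, on which $V=0$. States in $T\cup R$ are *terminal*. Given $\varepsilon>0$, the task is to output an interval of length less than $\varepsilon$ containing $V(s_0)$.

We use the following standard facts [14, Ch. 7–9]. The functions
$$V_0=\mathbb 1_T,\qquad Q_k(x)=\Delta(x)\langle V_k\rangle,\qquad V_{k+1}(s)=\sup_{a\in Av(s)}Q_k(s,a)$$
are universally measurable, and $V_k\uparrow V$. Hence $Q_k\uparrow Q$ and $V(s)=\sup_aQ(s,a)$. By induction on $k$,
$$V\le v\quad\text{for every bounded Borel }v\ge\mathbb 1_T\text{ with }v(\mathrm{st}(x))\ge\Delta(x)\langle v\rangle\text{ for all }x.\tag{1}$$

A continuous function on $X$ has a Borel selector of maximising actions [14, Prop. 7.33]. A Borel subset of $X$ has a universally measurable selector on its projection to $S$ [14, Prop. 7.49]. Finally, since $X$ is compact, $s\mapsto\max_a f(s,a)$ is upper semicontinuous for continuous $f$.

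## 3 Optimal Bounds without Absorption

### 3.1 Assumptions

**A: Basic Assumptions.** The metrics are computable, and $T$ and $R$ are decidable. For computable Lipschitz functions $f$ and $g$ into $[0,1]$, the numbers $\max_{a\in Av(s)}f(a)$ and $\Delta(x)\langle g\rangle$ can be approximated from either side to any precision.

This is provided by A1–A6 of [1] and their decidable sink.

An oracle GetPair supplies pairs $x_1,x_2,\dots$, and we write $s_i=\mathrm{st}(x_i)$. A pair $x$ is *covered* if there are indices $i_k$, not necessarily distinct, with $x_{i_k}\to x$ and $\Delta(x_{i_k})\to\Delta(x)$ weakly. Let $\Theta$ be the closure of the set of sampled terminal states.

**B: Fair Sampling.** Every pair is covered, and $T\cup R\subseteq\Theta$.

Every MDP has a fair sequence, because $\{(x,\Delta(x))\mid x\in X\}$ and $T\cup R$ are subsets of separable metric spaces. If $\Delta$ is weakly continuous, any dense sequence covers all pairs. In contrast, approximation in total variation is impossible if uncountably many of the relevant measures are mutually singular. This is typical when a continuous coordinate is updated without noise.

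Assumption B concerns all pairs, while [1] only samples reachable ones. Unreachable pairs can carry useful information (Example 9). Samplers that ignore them are treated in Theorem 5.

**C: Lipschitz Continuity.** $V$ and $Q$ are Lipschitz with known constants $C_S$ and $C_\times$.

For comparison, we recall the assumption that we remove.

**D: Absorption.** From every state, every strategy reaches $T\cup R$ almost surely.

### 3.2 Assumptions Applied: The Elimination Algorithm

**Definition 1.** A *solution* consists of a $C_S$-Lipschitz $v\colon S\to[0,1]$ and a $C_\times$-Lipschitz $q\colon X\to[0,1]$ such that, for all $s$ and $x$,
$$v|_T=1,\qquad v|_R=0,\qquad q(x)=\Delta(x)\langle v\rangle,\qquad v(s)=\max_{a\in Av(s)}q(s,a).$$
Let $W$ be the maximum of $v(s_0)$ over all solutions.

Under C, $(V,Q)$ is a solution, and it is the least one by (1). The maximum $W$ exists by the Arzelà–Ascoli theorem.

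A *box* $\beta$ of level $n$ consists of closed dyadic intervals $I_1,J_1,\dots,I_n,J_n\subseteq[0,1]$ of length $2^{-n}$. They are guesses for $V(s_i)$ and $Q(x_i)$. A *child* of $\beta$ is a box of level $n+1$ whose first $2n$ intervals lie in the corresponding intervals of $\beta$. The *envelopes* of $\beta$ are
$$v^+_\beta(s)=\min\Big\{1,\ \min_{i\le n}\big(\max I_i+C_Sd_S(s,s_i)\big)\Big\},$$
$$v^-_\beta(s)=\max\Big\{0,\ \max_{i\le n}\big(\min I_i-C_Sd_S(s,s_i)\big)\Big\},$$
and $q^\pm_\beta$, defined likewise from $J_i$, $x_i$ and $C_\times d_\times$. We test the following inequalities for every $i\le n$.

- **(T1)** $v_\beta^-(s_i)\le v_\beta^+(s_i)$ and $q_\beta^-(x_i)\le q_\beta^+(x_i)$.
- **(T2)** $q_\beta^-(x_i)\le\Delta(x_i)\langle v_\beta^+\rangle$ and $\Delta(x_i)\langle v_\beta^-\rangle\le q_\beta^+(x_i)$.
- **(T3)** $v_\beta^-(s_i)\le\max_aq_\beta^+(s_i,a)$ and $q_\beta^-(x_i)\le v_\beta^+(s_i)$.
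- **(T4)** $1\le v_\beta^+(s_i)$ if $s_i\in T$, and $v_\beta^-(s_i)\le0$ if $s_i\in R$.

A test compares an under-approximation of the left side with an over-approximation of the right side, each of precision $2^{-n-1}$. Thus a true inequality always passes, and one that passes holds up to $2^{-n}$.

> **Algorithm 1.** Let $\Gamma_0$ contain only the empty box. For $n=1,2,\dots$:
>
> 1. Obtain $x_n$ from GetPair.
> 2. Let $\Gamma_n$ be the set of children of boxes in $\Gamma_{n-1}$ that pass all tests.
> 3. Put $L_n=\min_{\beta\in\Gamma_n}v^-_\beta$, $\;U_n=\max_{\beta\in\Gamma_n}v^+_\beta$ and $f_n=\max_{\beta\in\Gamma_n}q^+_\beta$.
> 4. Compute rationals $l_n\le L_n(s_0)$ and $u_n\ge U_n(s_0)$ with precision $2^{-n}$.
> 5. If $u_n-l_n<\varepsilon$, return $[l_n,u_n]$.

Statements about limits refer to the run without step 5. Envelopes tighten from parent to child. So $L_n$, $U_n$ and $f_n$ are monotone, equi-Lipschitz sequences, and they converge uniformly to functions $L$, $U$ and $f$. The functions $f_n$ serve only to guide the sampler, if desired.

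**Theorem 2.** *Assume A and C. For every sampler and every $n$,*
$$l_n\le V(s_0)\le W\le u_n.$$
*Under B, $l_n\to V(s_0)$ and $u_n\to W$. In that case Algorithm 1 terminates if and only if $W-V(s_0)<\varepsilon$.*

*Proof sketch.* A box describing a solution is never rejected. Conversely, every infinite chain of surviving boxes converges to a solution, and König's lemma supplies chains that attain the limit bounds. The full proof is in Appendix A.1.

### 3.3 Optimality of the Bounds

A *black-box procedure* may be randomised and may depend arbitrarily on all data except $\Delta$. It can call GetPair and draw successors from any $\Delta(x)$. It can also request an under- or over-approximation of $\Delta(x)\langle g\rangle$, for any pair $x$, Borel $g\colon S\to[0,1]$ and precision $\xi>0$.

The procedure has *error $\alpha$* if it outputs an interval missing the value with probability at most $\alpha$, for every kernel satisfying C and D, every fair sequence and all valid answers to its requests. Nothing is required on other kernels.

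**Theorem 3.** *Let $\mathcal M$ satisfy C, let $R\neq\emptyset$, and fix a fair sequence. The requests can be answered validly so that the following holds. On $\mathcal M$, a black-box procedure of error $\alpha$ outputs an interval not containing $[V(s_0),W]$ with probability at most $2\alpha$.*

*Proof sketch.* Given a solution $(v,q)$, let every pair $x$ end the play with a small probability, winning with conditional probability $q(x)$. The new MDP satisfies D and has exactly the values $(v,q)$, so it also satisfies C. The full proof is in Appendix A.2.

Suppose that a procedure of error $\alpha<1/2$ almost surely returns an interval shorter than $\varepsilon$ on $\mathcal M$, whatever valid answers it receives. Then $W-V(s_0)<\varepsilon$, so Algorithm 1 terminates too, and it never errs. Thus, under A, B and C and with a non-empty sink, **black-box anytime approximation is possible on $\mathcal M$ exactly when $W=V(s_0)$.**

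### 3.4 Sufficient Conditions for Termination

For closed $K\subseteq S$, let $E(K)=\{x\mid\mathrm{st}(x)\in K,\ \Delta(x)(K)=1\}$.

**Definition 4.** A non-empty closed set $K$ disjoint from $\overline{T\cup R}$ is an *end component* if:

- every state of $K$ has a pair in $E(K)$;
- no non-empty closed $K'\subsetneq K$ has the property that all pairs of $E(K)$ with state in $K'$ belong to $E(K')$.

It is *maximal* if no other end component contains it.

For finite MDP these are the state sets of the usual non-terminal end components. Under C, $V$ is constant on each end component $K$ (Lemma 13). We denote this constant by $V(K)$.

We also consider two samplers that stay in the reachable part. Call $(s,a)$ *greedy* if $f(s,a)=\max_bf(s,b)$.

**B.Greedy.** On every path from $s_0$ that uses greedy pairs and follows the supports of $\Delta$, all pairs are covered and all terminal states lie in $\Theta$.

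The clause on pairs follows from B.BRTDP of [1], applied to $(f_n)$. The clause on terminal states is not stated in [1], but is needed there too. Indeed, let all states of $[0,1]$ move to $T=\{1\}$, and sample only the rationals in $[0,1)$. Then their lower bound stays $0$.

**B.Sim.** Each call independently draws $k$ from a fixed distribution of full support on $\mathbb N$ and returns the $k$-th pair of a fresh simulated path from $s_0$. Actions are drawn from a Borel kernel $\kappa(s)$ with support $Av(s)$.

**Theorem 5.** *Assume A and C. Algorithm 1 terminates for every $\varepsilon>0$ in each of the following cases.*

1. *B holds and there is no end component $K$ with $V(K)<1$.*
2. *B.Greedy and D hold.*
3. *B.Sim and D hold. Here termination is almost sure.*

*Proof sketch.* In case 1, the states where a solution exceeds $V$ the most would contain an end component. In cases 2 and 3, $U-L$ is almost a submartingale under nearly greedy play and vanishes on $\Theta$. The full proof is in Appendix A.3.

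Case 2 recovers the guarantee of [1, Thm. 5]. Case 3 removes its total variation requirement and needs no continuity of $\Delta$.

The structural condition in case 1 follows from D, since a selector of $E(K)$ would stay in $K$ forever. It also holds for every Markov chain with $R=\{V=0\}$, because an end component of a chain has value $0$. It is strictly weaker than D (Example 10).

## 4 Converging Bounds with End Components

By Theorem 3, further progress needs further information. For finite MDP, one uses the transition graph. We use approximations of it.

### 4.1 Assumptions

Let $G\subseteq X\times S$ be the closure of $\{(x,y)\mid y\in\operatorname{supp}\Delta(x)\}$.

**E: Support Approximation.** For each $n$ we can compute a finite directed graph on a set $P_n\subseteq X$, with some vertices *marked*, such that the following hold.

- **(E1)** There is a map $\rho_n\colon X\to P_n$ that fixes $P_n$ and moves points by at most $2^{-n}$. If $\mathrm{st}(x')\in\operatorname{supp}\Delta(x)$, then $(\rho_nx,\rho_nx')$ is an edge. If $\mathrm{st}(x)\in T$, then $\rho_nx$ is marked.
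- **(E2)** As $n\to\infty$, the distance from $(p,\mathrm{st}(p'))$ to $G$ tends to $0$ uniformly over edges $(p,p')$. The distance from $\mathrm{st}(p)$ to $T$ tends to $0$ uniformly over marked $p$.

This is what a convergent over-approximation of one-step successor sets provides. No rate is required in (E2).

**Definition 6.** An end component $K$ is *stable* if there is an open $N\supseteq E(K)$ with the following property. Every neighbourhood of $K$ contains the closure of an open set $O\supseteq K$ such that
$$(x,y)\in G,\quad x\in N,\quad\mathrm{st}(x)\in\overline O,\quad\min\{Q(x),V(y)\}\ge V(K)\quad\Longrightarrow\quad y\in O.\tag{2}$$

In words, pairs close to the staying ones cannot drift away from $K$ without losing value. The sets $O$ are a variant of trapping regions in dynamical systems.

**F: Stability.** Every maximal end component $K$ with $V(K)<1$ is stable.

The algorithm is given neither the end components nor the sets $N$ and $O$. Under D, Assumption F holds vacuously.

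**Proposition 7.** *An end component $K$ is stable in either of the following cases.*

1. *There are an open $N\supseteq E(K)$ and $0\le\lambda<1$ with $d_S(y,K)\le\lambda\,d_S(\mathrm{st}(x),K)$ for all $(x,y)\in G$ with $x\in N$.*
2. *The set $H=\{y\notin K\mid V(y)\ge V(K)\}$ is closed, and $G\cap(E(K)\times H)=\emptyset$.*

*Proof.* In case 1, take $O=\{s\mid d_S(s,K)<r\}$ for small $r>0$. In case 2, let $N$ be the complement of the projection to $X$ of the compact set $G\cap(X\times H)$. The premises of (2) then force $y\in K$. ∎

If $\operatorname{supp}\Delta(x)$ is locally constant in $x$, case 1 holds for every $K$ with $\lambda=0$. So F holds for all such MDP, and in particular for all finite MDP.

### 4.2 Assumptions Applied: Elimination by Widest Paths

Let $\beta$ be a box of level $n$. The *width* of a path in the $n$-th graph is the minimum of $q^+_\beta$ over its vertices. Let $w_\beta(p)$ be the largest width of a path from $p$ to a marked vertex, or $0$ if there is none. Paths with a single vertex are allowed.

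> **Algorithm 2** is Algorithm 1 with one more test in round $n$:
>
> **(T5)** $q^-_\beta(p)\le w_\beta(p)+C_\times2^{-n}$ for every $p\in P_n$.

**Theorem 8.** *Under A, C and E, Algorithm 2 satisfies $l_n\le V(s_0)\le u_n$ for all $n$. If B and F also hold, both bounds converge to $V(s_0)$, and the algorithm terminates for every $\varepsilon>0$.*

*Proof sketch.* A pair of value above $c$ has a path to $T$ through pairs of value above $c$, so the true values pass (T5). A spurious solution overestimates some maximal end component. Paths of almost full width leaving that component would contradict stability. The full proof is in Appendix A.4.

## 5 Discussion

### 5.1 Relation to Earlier Algorithms

In the examples, named states and actions have distance $1$ from all others, $d_\times$ is the sum metric, and $C_S=C_\times=1$. Unless stated otherwise, $T=\{t\}$ and $R=\{r\}$, and both states have only a self-loop. A *bet with chance $p$* moves to $t$ with probability $p$ and to $r$ otherwise.

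**Example 9 (The algorithm of [1] does not reach the boundary).** Let $S=[0,1]\cup\{e,t,r\}$ and $s_0=e$. In $e$ one can wait, by a self-loop, or bet with chance $1/2$. A state $s\in[0,1]$ moves to $e$ with probability $\sqrt s$ and otherwise bets with chance $1/2$.

All non-terminal values are $1/2$. Every solution satisfies $v(s)=\frac12+(v(e)-\frac12)\sqrt s$, which is Lipschitz only if $v(e)=\frac12$. So Algorithm 1 converges under B. In the algorithm of [1], the upper bound of the waiting pair stays $1$ for every sampler.

**Example 10 (Zeno behaviour).** Let $S=[0,1]$, $T=\{1\}$ and $R=\{0\}$. From $s$, move to $s\pm\min\{s/2,1-s\}$ with probability $1/2$ each. This bounded martingale converges to $0$ or $1$. From every $s\ge2/3$ it hits $1$ in one step with probability at least $1/2$, so $V(s)=s$. It never hits $0$ from $s>0$. Thus D fails, but Theorem 5(1) applies.

**Example 11 (An uncountable end component).** Let $S=[0,2]\cup\{t,r\}$, $s_0=0$ and $\varphi(s)=\min\{1,2-s\}$. In $s\in[0,2]$, an action $a\in[0,1]$ leads with probability $\varphi(s)$ to a uniform point of $[a,a+1]$, and otherwise to $r$. One can also bet with chance $\min\{s,2-s\}/2$.

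For each $c\in[\frac12,1]$ there is a solution with
$$v(s)=c\,\varphi(s),\qquad q(s,a)=c\,\varphi(s)(1-a^2/2).$$
Repeating action $0$ and betting near state $1$ shows that $c=\frac12$ gives $V$. By Theorem 3, the best black-box interval is $[\frac12,1]$.

The only end component is $K=[0,1]$, with $E(K)=K\times\{0\}$. Bounding its value by the supremum over its exits refutes no $c$, because $q(s,a)\to c$ as $a\downarrow0$. However, Proposition 7(2) applies with $H=\{t\}$, so Algorithm 2 converges to $\frac12$.

### 5.2 Limitations

Theorem 3 concerns oracle access. It does not apply to procedures that read an exact symbolic description of $\Delta$. We also make no claim of efficiency: round $n$ may inspect $2^{2n^2}$ boxes.

With support information, we only show that F is sufficient. It cannot simply be dropped. Let each $s\in[0,1]$ offer a self-loop and a bet with chance $s$, so that $V(0)=0$. Replacing the loop by a move to $\min\{1,s+\eta\}$ preserves C and gives $V(0)=1$. Answer the requests of A with slack, as in Appendix A.2, and let the $n$-th graph allow an error of $2^{-n}$ in the successor. For small $\eta$, any finite run is then also a run on the modified MDP, since the integrands are Lipschitz. So a correct deterministic procedure cannot improve on $[0,1]$.

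## 6 Conclusion

With known Lipschitz constants and fair black-box access, reachability can be approximated with guarantees exactly when all Lipschitz solutions of the Bellman equations agree at the initial state. One algorithm succeeds on all these instances and attains the optimal limit interval on the others. Support approximations extend convergence to stable end components. The exact boundary in the presence of support information remains open.

## A Technical Proofs

By the definition of the envelopes, every box of level $n$ satisfies, for $i\le n$,
$$v^+_\beta(s_i)\le v^-_\beta(s_i)+2^{-n},\qquad q^+_\beta(x_i)\le q^-_\beta(x_i)+2^{-n}.\tag{3}$$

### A.1 Proof of Theorem 2

A solution $(v,q)$ *fits* a box $\beta$ if $v(s_i)\in I_i$ and $q(x_i)\in J_i$ for all $i$. By Lipschitz continuity, we then have $v^-_\beta\le v\le v^+_\beta$ and $q^-_\beta\le q\le q^+_\beta$. So (T1)–(T4) hold exactly.

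A solution that fits a box also fits one of its children. By induction, every solution fits a box of every $\Gamma_n$. Hence $\Gamma_n\ne\emptyset$ and $L_n\le v\le U_n$. This proves the first claim.

A *branch* is a sequence $\beta_n\in\Gamma_n$ in which each box is a child of the previous one.

**Lemma 12.** *Assume B. Along every branch, $v^\pm_{\beta_n}\to v$ and $q^\pm_{\beta_n}\to q$ uniformly, for some solution $(v,q)$. Some branch has $v(s_0)\ge U(s_0)$, and some branch has $v(s_0)\le L(s_0)$.*

*Proof.* The four sequences of envelopes are monotone and equi-Lipschitz on compact spaces. So they converge uniformly, and the limits have the required Lipschitz constants. By (T1) and (3), the upper and lower limits agree at all samples. By B, the $x_i$ are dense in $X$ and the $s_i$ are dense in $S$. Hence the limits agree everywhere. Call them $v$ and $q$.

Letting $n\to\infty$ in (T2) and (T3) gives, for every sampled $x=(s,a)$,
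$$q(x)=\Delta(x)\langle v\rangle,\qquad q(x)\le v(s)\le\max_bq(s,b).$$
These relations pass to covered pairs, by continuity, weak convergence and upper semicontinuity of the maximum. So they hold on all of $X$. By (T4), $v=V$ at sampled terminal states. By continuity, $v=V$ on $\Theta\supseteq T\cup R$. Thus $(v,q)$ is a solution.

Since $U_n(s_0)\ge U(s_0)$, each $\Gamma_n$ contains a box with $v^+_\beta(s_0)\ge U(s_0)$. Its parent has the same property. These boxes form an infinite, finitely branching tree, so König's lemma gives the required branch. The argument for $L$ is symmetric. ∎

Every solution has $V(s_0)\le v(s_0)\le W$. So Lemma 12 gives $L(s_0)\ge V(s_0)$ and $U(s_0)\le W$. Together with the first claim, this identifies both limits. Finally, $u_n-l_n$ is at least $W-V(s_0)$ and converges to it, which gives the termination criterion. ∎

### A.2 Proof of Theorem 3

Choose $t\in T$ and $r\in R$. Fix a solution $(v,q)$. For $\eta\in(0,1)$, let $\mathcal M_\eta$ have the kernel
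$$\Delta_\eta(x)=(1-\eta)\Delta(x)+\eta\big(q(x)\delta_t+(1-q(x))\delta_r\big).$$
Pairs with state in $T$ have $q=1$, so $T$ is still never left. Each step enters $\{t,r\}$ with probability at least $\eta$, so D holds. The fixed sequence remains fair, since $q$ is continuous.

**The values of $\mathcal M_\eta$.** Denote them by $V_\eta$ and $Q_\eta$. Since $v(t)=1$ and $v(r)=0$, we have $\Delta_\eta(x)\langle v\rangle=q(x)$. By (1), $h=v-V_\eta\ge0$, and so $h(t)=h(r)=0$.

Given $s$, choose $a$ with $q(s,a)=v(s)$. Then
$$h(s)\le q(s,a)-Q_\eta(s,a)=\Delta_\eta(s,a)\langle h\rangle\le(1-\eta)\sup h.$$
Hence $h=0$, and $(V_\eta,Q_\eta)=(v,q)$. In particular, $R$ is a sink of $\mathcal M_\eta$, and C holds with the same constants.

**Indistinguishability.** On $\mathcal M$, answer a request of precision $\xi$ by a rational on the required side of the true value, at distance between $\xi/3$ and $2\xi/3$. We have $|\Delta_\eta(x)\langle g\rangle-\Delta(x)\langle g\rangle|\le\eta$. So the same answer is valid for $\mathcal M_\eta$ whenever $\eta\le\xi/3$. On $\mathcal M_\eta$, use it in that case and any valid answer otherwise.

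Let $A_j$ be the event that the run on $\mathcal M$ makes at most $j$ calls, uses only precisions $\xi\ge1/j$, and outputs an interval missing $v(s_0)$. Take $\eta\le1/(3j)$. Couple the runs on $\mathcal M$ and $\mathcal M_\eta$ so that they share their internal randomness and each drawn successor differs with probability at most $\eta$.

On $A_j$, the two runs coincide unless one of the first $j$ draws differs. Since $v(s_0)$ is the value of $\mathcal M_\eta$, we get $\Pr[A_j]\le\alpha+j\eta$. Let $\eta\to0$ and then $j\to\infty$. The probability of an output on $\mathcal M$ that misses $v(s_0)$ is therefore at most $\alpha$.

Apply this to $(V,Q)$ and to a solution attaining $W$, and take a union bound. ∎

### A.3 Proof of Theorem 5

**Lemma 13.** *Let $(v,q)$ be a solution. Then $v$ is constant on every end component. If $m=\max(v-V)>0$, there are a maximal end component $K$ and a number $c$ such that*
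$$v|_K=c,\qquad V|_K=c-m,\qquad E(K)=\{x\mid\mathrm{st}(x)\in K,\ q(x)=c\}.$$

*Proof.* Let $K$ be an end component, and let $K'$ be the non-empty closed set of minimisers of $v$ on $K$. If $x\in E(K)$ has its state in $K'$, then $\Delta(x)\langle v\rangle\le v(\mathrm{st}(x))=\min_Kv$. This forces $\Delta(x)(K')=1$. By Definition 4, $K'=K$.

Now let $m>0$. The compact set $M=\{v-V=m\}$ is disjoint from $\overline{T\cup R}$. Put $c=\max_Mv$ and $Z=\{s\in M\mid v(s)=c\}$. Call a pair $x$ *tight* if $q(x)=v(\mathrm{st}(x))$. Every state has a tight pair. Call a closed set *invariant* if it contains $\operatorname{supp}\Delta(x)$ for every tight pair $x$ at one of its states.

For a tight $x$ with state in $Z$,
$$m\le q(x)-Q(x)=\Delta(x)\langle v-V\rangle,$$
so $\Delta(x)(M)=1$. Since $\Delta(x)\langle v\rangle=c$ and $v\le c$ on $M$, we also get $\Delta(x)(Z)=1$. Thus $Z$ is invariant.

By compactness, a chain of non-empty invariant sets has a non-empty invariant intersection. So Zorn's lemma gives a minimal non-empty invariant set $K\subseteq Z$.

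Tight pairs at states of $K$ lie in $E(K)$. Conversely, every pair of $E(K)$ has $q=c$ and is tight. This proves the formula for $E(K)$, and minimality shows that $K$ is an end component.

Finally, let $\tilde K\supseteq K$ be an end component. Since $v$ is constant on $\tilde K$, all pairs of $E(\tilde K)$ are tight. Those with state in $K$ therefore lie in $E(K)$. By Definition 4, $\tilde K=K$. ∎

**Case 1.** The component in Lemma 13 has $V(K)=c-m<1$. So every solution has $v=V$, and Theorem 2 applies.

**A gap inequality for cases 2 and 3.** Write $\lesssim$ for an inequality that holds up to $2^{-n}$. For $\beta\in\Gamma_n$ and $i\le n$, the tests and (3) give
$$v^+_\beta(s_i)\lesssim v^-_\beta(s_i)\lesssim\max_bq^+_\beta(s_i,b),$$
$$q^+_\beta(x_i)\lesssim q^-_\beta(x_i)\lesssim\Delta(x_i)\langle v^+_\beta\rangle,$$
$$\Delta(x_i)\langle v^-_\beta\rangle\lesssim q^+_\beta(x_i)\lesssim q^-_\beta(x_i)\lesssim v^+_\beta(s_i)\lesssim v^-_\beta(s_i).$$
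Take maxima over $\beta$ in the first two lines and the minimum in the third, and let $n\to\infty$. For every sampled $x=(s,a)$ we obtain
$$U(s)\le\max_bf(s,b),\qquad f(x)\le\Delta(x)\langle U\rangle,\qquad\Delta(x)\langle L\rangle\le L(s).$$
As in Lemma 12, these inequalities extend to covered pairs.

Put $g=U-L$, a continuous function into $[0,1]$. By (T4) and (3), $g$ vanishes at sampled terminal states, and hence on $\Theta$. Call $(s,a)$ *$\gamma$-greedy* if $f(s,a)>\max_bf(s,b)-\gamma$. Every covered $\gamma$-greedy pair satisfies
$$g(\mathrm{st}(x))\le\Delta(x)\langle g\rangle+\gamma.\tag{4}$$

Suppose that for each $\gamma>0$ some strategy from $s_0$ has, almost surely, the following two properties:

- for every $k\ge1$, its $k$-th pair is covered and $\gamma2^{-k}$-greedy;
- the hitting time $\tau$ of $\Theta$ is finite.

Iterating (4) up to time $\min\{k,\tau\}$ gives $g(s_0)\le\Pr[\tau>k]+\gamma$. Hence $g(s_0)=0$, and the algorithm terminates. It remains to find these strategies.

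**Case 2.** Use a Borel selector of greedy actions. By D it almost surely reaches a terminal state. By B.Greedy, this state lies in $\Theta$ and all pairs played are covered, almost surely.

**Case 3.** Let $\nu$ be the law of $(x_1,\Delta(x_1))$, with the weak topology on measures. Let $\nu'$ be the law of $s_1$ restricted to $T\cup R$. Both spaces have countable bases. So, almost surely, the closure of $\{(x_i,\Delta(x_i))\mid i\ge1\}$ contains $\operatorname{supp}\nu$, and $\Theta$ contains $\operatorname{supp}\nu'$. Fix such a run of the sampler.

Supports have full measure, and every path length is sampled with positive probability. Therefore, on a fresh path generated by $\kappa$, almost surely all pairs are covered and all terminal states lie in $\Theta$.

At step $k$, play $\kappa(s)$ conditioned on the $\gamma2^{-k}$-greedy actions. These actions form a non-empty open subset of $Av(s)$, which has positive $\kappa(s)$-measure. This defines a Borel strategy. Its laws on finite paths are absolutely continuous with respect to those of $\kappa$, so it inherits the almost sure properties just stated. By D it reaches a terminal state, and hence $\Theta$, almost surely. ∎

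### A.4 Proof of Theorem 8

**Correctness.** In view of Appendix A.1, it suffices to show that a box $\beta$ of level $n$ fitted by $(V,Q)$ satisfies (T5). Let $p\in P_n$. The case $Q(p)=0$ is trivial, so take $0\le c<Q(p)$ and choose $k$ with $Q_k(p)>c$.

We build a sequence of pairs starting at $p$. If the current pair $x$ has $Q_j(x)>c$, then some $y\in\operatorname{supp}\Delta(x)$ has $V_j(y)>c$.

- If $j>0$, continue with a pair $x'$ at $y$ such that $Q_{j-1}(x')>c$.
- If $j=0$, then $y\in T$. Finish with any pair at $y$, which has $Q=1$.

All pairs of this sequence have $Q>c$. By (E1), its image under $\rho_n$ is a path from $p$ to a marked vertex. On this path, $q^+_\beta\ge Q>c-C_\times2^{-n}$. Letting $c\uparrow Q(p)$ gives
$$q^-_\beta(p)\le Q(p)\le w_\beta(p)+C_\times2^{-n}.$$

**Termination.** The proof of Lemma 12 uses only (T1)–(T4) and $\Gamma_n\neq\emptyset$, so the lemma applies to Algorithm 2. In particular, $L(s_0)=V(s_0)$.

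Suppose that $U(s_0)>V(s_0)$. Then some branch $(\beta_n)$ converges to a solution $(v,q)$ with $m=\max(v-V)>0$. Take $K$ and $c\ge m$ from Lemma 13. Since $V(K)=c-m<1$, Assumption F makes $K$ stable. Let $N$ be as in Definition 6.

The set $Y=\{x\in X\setminus N\mid q(x)\ge c\}$ is compact. None of its pairs has its state in $K$, since there $q\le c$, with equality only on $E(K)\subseteq N$. So we can choose an open $O\supseteq K$ that satisfies (2) and whose closure is disjoint from $\mathrm{st}(Y)\cup\overline T$.

Fix $x^*\in E(K)$. By uniform convergence, $q^-_{\beta_n}(\rho_nx^*)\to q(x^*)=c>0$. For large $n$, (T5) therefore yields a path from $\rho_nx^*$ to a marked vertex on which $q^+_{\beta_n}\ge c-o(1)$. By uniform convergence again, $q\ge c-o(1)$ on the whole path.

For large $n$, the first vertex of this path has its state in $O$. By (E2), the last vertex does not. Hence the path has an edge $(p_n,p'_n)$ with $\mathrm{st}(p_n)\in O$ and $\mathrm{st}(p'_n)\notin O$.

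Pass to a subsequence along which these edges converge to some $(x,x')$, and put $y=\mathrm{st}(x')$. Using (E2), we obtain
$$(x,y)\in G,\qquad\mathrm{st}(x)\in\overline O,\qquad y\notin O,\qquad q(x)\ge c,\qquad v(y)\ge q(x')\ge c.$$
Since $\overline O$ is disjoint from $\mathrm{st}(Y)$, we have $x\in N$. Moreover,
$$Q(x)=q(x)-\Delta(x)\langle v-V\rangle\ge c-m=V(K),\qquad V(y)\ge v(y)-m\ge V(K).$$
Now (2) gives $y\in O$, a contradiction. Hence $U(s_0)=V(s_0)$, and $u_n-l_n\to0$. ∎
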